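# Focused No Free Lunch Sets of Size (N!)^(1−o(1)) for Steepest Descent with Restarts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whitley and Rowe compare two copies of a local search algorithm that scan k neighbors in the orders (1, ..., k) and (2, ..., k, 1). They state that the induced orbit, which is the smallest *focused set* containing a given function, has fewer than k! members. We show that this is false. For steepest descent on the N = 2^k strings of k bits, and all large k, we construct a fixed list of restart points and a function whose smallest focused set has at least N!/2^O(N) members. The whole permutation closure has N!, so the bound is optimal to first order in the exponent. When search is limited to m steps, with m above a fixed polynomial in k, the worst case is at least ⌊m/k³⌋!. We also find the exact worst case for a single descent, both on bit strings and on neighborhoods without short cycles.

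**Keywords:** No Free Lunch, Local Search, Lower Bounds

## 1. INTRODUCTION

This paper asks how much a Focused No Free Lunch theorem can gain when the two algorithms being compared are almost the same. Whitley and Rowe [14] call a set of functions *focused* if the given algorithms have identical performance over it. The permutation closure of a function is always focused, but it can have N! members on a search space of size N. For particular algorithms, much smaller sets may suffice.

Their evidence comes from three kinds of pairs. For Gray and Binary encodings of length L, fewer than 2L functions suffice. For two fixed search paths, the number is bounded by Landau's function. The third pair appears in Section 2.2 of [14]: a deterministic local search with k neighbors, and the same search with its scan order rotated by one place. An informal argument there concludes that the orbit has size at least k(k−1) and less than k!.

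We study this third pair for steepest descent on one-to-one functions. The two algorithms then make the same moves, and after every scan they have evaluated the same points. Even so, the smallest focused set can have (N!)^(1−o(1)) members, for the ordinary bit-flip neighborhood and a suitable restart list that is fixed in advance and shared by both algorithms. In the worst case, Focused No Free Lunch therefore improves on the permutation closure only in a lower order term of the exponent.

The reason is that the map from one algorithm's trace to the other's can compute. We program it to count through all arrangements of nearly all of the function values.

### 1.1 Background

The No Free Lunch theorem is due to Wolpert and Macready [15]. Schumacher, Vose and Whitley [12] proved that all algorithms perform equally over a set of functions exactly when the set is closed under permutation. Igel and Toussaint [5] gave the corresponding condition for probability distributions.

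After [14], Rowe, Vose and Wright [10] recast the theory in terms of symmetries, and Duéñez-Guzmán and Vose [2] extended it to arbitrary benchmarks. Joyce and Herrmann [7] showed that restricting the performance measures can shrink a focused set further. McDermott [9] surveys this work, and observes that there is no evidence that focused sets avoid ill-behaved functions. We know of no proof, refutation or replacement of the k! bound.

For purpose-built algorithms, large orbits follow from known combinatorics. Jackson [6] proved, and Ruskey and Williams [11] made explicit, that all arrangements of N values lie on one cycle in which each step takes (a, v, b) to (v, a, b) or to (v, b, a). Here v is a string of N−2 values. The choice depends only on v, because (a, v, b) and (b, v, a) have different successors. Consider an algorithm that reads points 2, ..., N−1 and then uses this rule to order the remaining two points. Compared with enumeration, it has an orbit of size N!. That algorithm contains a permutation generator. In our setting the search rule is prescribed, and only the restart points and the function may be chosen.

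We use several classical tools: the odometer, Hamming's syndromes [4], reversible circuits [1, 3, 13], and Langdon's method of generating permutations by rotations [8].

### 1.2 Two Scan Orders

Let X be the vertex set of a k-regular graph with N points, and let the neighbors of each point be numbered 1 to k. On bit strings, neighbor j is obtained by flipping bit j, and we say that it lies in *direction* j. Functions are bijections f: X → {1, ..., N}, to be minimized. A *restart list* R is an ordering of X.

```
DESCENT(R)
1  For each point x of R, in order, that is not yet evaluated
2    { evaluate x;
3      Repeat
4        { evaluate the unevaluated neighbors of x in scan order;
5          y = the best of all k neighbors of x;
6          If f(y) < f(x) then x = y, else leave the Repeat loop; } }
```

Algorithm A₁ uses the scan order (1, ..., k), and A₂ uses (2, ..., k, 1). The *m-trace* of a run is the sequence of values of the first m distinct points evaluated. Every sequence of m distinct values is the m-trace of A₁ on some function.

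**DEFINITION 1.** A set of functions is *m-focused* if A₁ and A₂ produce the same multiset of m-traces over it. We write φ_m(f) for the least size of an m-focused set containing f.

The number φ_m(f) is nondecreasing in m and is at most N!. The orbit of f in the sense of [14] has size φ_N(f).

A trace divides into *blocks*. Each restart point is a block, and so is the set of points newly evaluated in one scan. On a given function, A₁ and A₂ have the same blocks. We say that a scan block *turns* if it includes neighbor 1. The trace of A₂ is obtained from that of A₁ by rotating each turning block one place to the left.

An m-trace τ of A₁ determines its own division into blocks. If τ ends at the end of a block, it therefore determines the m-trace of A₂, which we denote by z(τ). Otherwise z(τ) is undefined. When z(τ) is read in turn as a trace of A₁, it may divide into different blocks.

**LEMMA 1.** *Let τ₀ be the m-trace of A₁ on f, and suppose that τ_{i+1} = z(τ_i) is defined for every i. Then φ_m(f) is the number of distinct τ_i.*

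PROOF. Let F be an m-focused set containing f. If A₁ produces τ_i on a member of F, then A₂ produces τ_{i+1} on that member. So A₁ produces τ_{i+1} on some member of F. This gives the lower bound.

The map z is one-to-one, since a trace of A₂ also determines its blocks. Hence the τ_i form a cycle. Choosing one function for each τ_i, with f for τ₀, gives an m-focused set. □

### 1.3 A Single Descent

The k! bound already fails without restarts. Take k = 3 and a graph with no short cycles, so that the first three scans evaluate 3, 2 and 2 points. Number the neighbors so that a scan block turns exactly when every earlier scan block has its least value last. Reading down the columns, z produces 12 traces, although 3! = 6.

```
8 | 6 7 5 | 4 3 | 2 1        8 | 6 7 5 | 4 3 | 1 2
8 | 7 5 6 | 3 4 | 1 2        8 | 7 5 6 | 3 4 | 2 1
8 | 5 6 7 | 3 4 | 1 2        8 | 5 6 7 | 3 4 | 2 1
8 | 6 7 5 | 3 4 | 1 2        8 | 6 7 5 | 3 4 | 2 1
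8 | 7 5 6 | 4 3 | 1 2        8 | 7 5 6 | 4 3 | 2 1
8 | 5 6 7 | 4 3 | 1 2        8 | 5 6 7 | 4 3 | 2 1
```

This is an odometer. We need it in the following form.

**LEMMA 2.** *Consider blocks of lengths b₁, ..., b_d, and let a_i be the position of the least value in block i. Fix positions c₁, ..., c_d. Suppose that at each step block i turns exactly when a_j = c_j for all j < i. Then (a₁, ..., a_d) runs through all b₁⋯b_d possibilities in one cycle.*

PROOF. Turning block i subtracts 1 from a_i modulo b_i. Read the residues a_i − c_i as the digits of a mixed radix number, least significant first. Each step subtracts 1 from this number. □

**THEOREM 1.** *Let k ≥ 3.*

*(a) On k-bit strings, if the first descent on f evaluates at least m ≥ k+1 points, then φ_m(f) = k.*

*(b) Suppose that the graph has no cycle of length at most 2d, and that the first descent on f makes at least d scans. Put m = 2 + d(k−1). Then φ_m(f) ≤ k(k−1)^(d−1), with equality for a suitable numbering of the neighbors.*

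PROOF. (a) Let σ be the symmetry of the cube that fixes the starting point and sends direction j to direction j+1 modulo k. During the first descent, A₁ on f∘σ has the same trace as A₂ on f. In particular the two descents have the same length. So the k functions f∘σ^i form an m-focused set. Lemma 1 gives φ_{k+1}(f) = k, which is the matching lower bound.

(b) The first d scans take place in a tree rooted at the starting point. Their blocks have lengths k, k−1, ..., k−1. Rotation preserves the least value of each block, so the descent still makes d scans after z is applied. Every iterate of the trace is therefore obtained by rotating these same blocks, and Lemma 1 gives the upper bound.

For equality, fix a path of length d from the root. Let neighbor 1 be a child at points on this path, and the parent at all other points of the tree. Then Lemma 2 applies. □

Thus no bound in terms of k alone holds for general neighborhoods, even if every scan after the first finds exactly k−1 new points. On bit strings, symmetry keeps the focused set small until the first restart.

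## 2. FOCUSED SETS WITH RESTARTS

From now on X = {0,1}^k and N = 2^k.

**THEOREM 2.** *There is a constant c such that the following hold for all sufficiently large k.*

*(a) There are a restart list and a function f with φ_N(f) ≥ N!/2^(cN).*

*(b) For each m with k^c ≤ m ≤ N, there are a restart list and a function f with φ_m(f) ≥ ⌊m/k³⌋!.*

Since log₂ N! is about kN, the bound in (a) is (N!)^(1−O(1/k)).

The idea is to treat most of the trace as a tape. The restart list lays a fixed pattern of turning blocks along the tape. One early descent is an odometer, and its length decides where the pattern begins. Successive applications of z then carry out a program of rotations.

Sections 2.1 and 2.2 define and program an abstract machine. Sections 2.3 to 2.5 build it inside the cube. Throughout, k is large.

### 2.1 A Tape Machine

Choose r with k/32 < 2^r ≤ k/16, and put

$$p = 2^r-2,\qquad w = k^{\alpha},\qquad D = wp.$$

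The integer α ≥ 8 is an absolute constant, fixed in Lemma 4. Since p is even, the numbers p−1, p+1 and 2p are pairwise coprime. For an integer J ≥ 3, put

$$M = Jw+1,\qquad n=(p-1)M.$$

We always choose J so that n ≤ N. Bounds written k^O(1) are uniform in J.

The *tape* is a row of cells, numbered from 0, that hold distinct values. *Frame* i consists of cells ip, ..., ip+p−1. The tape consists of frames 0, ..., (J+2)w+1. We name the following parts.

- Cells 0, ..., D−3 hold the largest values on the tape, in decreasing order. They never change.
- The *work area* W consists of cells D−2, ..., 2D+p−2.
- The *ring* consists of the M frames 2w−1, ..., (J+2)w−1. Its first frame is the *port*, which lies inside W.

The M smallest values are *markers*. The tape is *tidy* if every ring frame begins with a marker.

For 0 ≤ i ≤ w+1, let ρ_i rotate one place to the left the contents of the p+1 cells starting at cell D−2+ip. Let β = 1 if cell D−2 holds a larger value than cell D−1, and β = 0 otherwise. The machine has three kinds of operation.

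- **ROTATE** applies ρ_i or its inverse, for a specified i ≤ w.
- **TEST** applies ρ_{w+β} or its inverse.
- **SHIFT_i**, for 0 ≤ i < w, exchanges frames jw−1+i and jw+i for every j = 2, ..., J+1.

A *program* is a finite sequence of operations, repeated forever from a tidy tape. The run is *safe* if every SHIFT is applied to a tidy tape.

Set aside two cells of W to the left of the port as *dummies*. We will not care about the order of their two values.

**LEMMA 3.** *Let a, b, c, d be distinct cells of W other than the dummies. Each of the following can be done with k^O(1) ROTATE and TEST operations, with no other effect except possibly to exchange the dummies:*

*1) exchange c and d;*

*2) exchange c and d if a holds a larger value than b.*

PROOF. For i < w, the supports of ρ_i and ρ_{i+1} share exactly one cell y. The commutator of nontrivial powers of these two cycles is a 3-cycle. By choosing the powers, we can make its support consist of y, any other cell moved by ρ_i, and any other cell moved by ρ_{i+1}. These supports form a connected hypergraph on W, so the 3-cycles generate the alternating group on W.

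This group is transitive on ordered triples. A shortest word taking one triple to another has length at most |W|³. By conjugation we obtain every 3-cycle, and hence every even permutation of W, in k^O(1) operations. Pairing a transposition with the exchange of the dummies gives 1).

Now let y = 2D−2. This is the first cell moved by ρ_w, and it is fixed by ρ_{w+1}. Let e and e′ be cells D and D+1. Apply ρ_{w+β}, then the 3-cycle (e e′ y), then the inverse of ρ_{w+β}. None of these changes β. The net effect is (e e′ y+1) if β = 0, and (e e′ y) if β = 1. Follow this with the inverse of (e e′ y+1). The result is the identity if β = 0, and a 3-cycle on e′, y, y+1 if β = 1.

The alternating group on W is 5-transitive. By conjugation, the comparison of any two cells can therefore control any 3-cycle on three other cells. Exchanging c with d and also exchanging the dummies is a product of two 3-cycles on those four cells. This gives 2). □

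### 2.2 Counting Through Permutations

A pair of cells stores a bit, which is 1 if the first value is the larger. Lemma 3 provides NOT, controlled NOT, and the controlled exchange of two bits, which is the Fredkin gate [3]. A Fredkin gate between two controlled NOT gates is a Toffoli gate. A bit can also control the exchange of two other cells.

We use two standard facts about these gates [1, 13]. A Boolean function with a circuit of size s can be added modulo 2 to a flag bit. A bijection on bit strings can be applied in place if it and its inverse have circuits of size s. Each takes O(s) gates and O(s) work bits, and the work bits begin and end at 0.

**LEMMA 4.** *For a suitable constant α, there are a program of k^O(1) operations and a tidy starting tape whose run is safe and produces at least n! distinct tapes.*

PROOF. *The ring.* The sequence SHIFT₀, ..., SHIFT_{w−1} exchanges each pair of adjacent ring frames exactly once. In the product of these transpositions each factor joins two different cycles, so the product is an M-cycle on the frames. Call this sequence an *advance*.

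Number the contents of the ring frames 0, ..., M−1 in the order in which they reach the port under repeated advances. Their non-marker entries, in order, are the *slots* x₁, ..., x_n.

*The counter.* Following Langdon [8], let L₁ do nothing. Let L_j rotate x₁, ..., x_j one place to the left, and then apply L_{j−1} if x_j is now the largest of these values. Starting with the largest value last, j applications of L_j pass through all j rotations and apply L_{j−1} exactly once. By induction, L_n is a single cycle on the n! arrangements.

The following code computes L_n, using a k-bit integer u that starts at 0.

```
NEXT
1  For j = n down to 2
2    { For i = 1 to n-1: if j < n and x[i] > x[max(i,j)+1] then u = u+1;
3      For i = 1 to j-1: if u = 0 then exchange x[i] and x[i+1];
4      For i = 1 to n-1: if j < n and x[i] > x[max(i,j)+1] then u = u-1; }
```

After line 2, u = 0 exactly when every x_i with i > j is the largest of x₁, ..., x_i. This is the condition under which the recursion reaches L_j. Line 3 then performs the rotation. The count in line 2 does not depend on the order of x₁, ..., x_j, so line 4 restores u = 0.

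Take two more cells as registers V₁ and V₂. Each elementary step of NEXT loads two slots into the registers, acts on the registers, and stores them again. It is therefore a sequence of five instructions of the following types:

1. exchange a specified register with a specified slot;
2. add 1, or −1, to u if V₁ > V₂;
3. exchange V₁ and V₂ if u = 0.

After padding the loops with empty instructions, NEXT is a fixed sequence of Λ = 15(n−1)² instructions. Instruction number ν can be found from ν by arithmetic on O(k)-bit numbers.

*The program.* Keep a binary counter θ modulo ΛM, initially 0, and write θ = νM + μ with 0 ≤ μ < M. One pass of the program does the following.

- If instruction ν has type 1, execute it provided that its slot belongs to frame content μ. That content is now in the port.
- If instruction ν has another type, execute it provided that μ = 0.
- Add 1 to θ and advance the ring.

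Types 1 and 3 give 2(p−1)+1 possible exchanges. For each of them, compute from θ and u a flag that says whether it is due. Make the exchange under the control of the flag, and then clear the flag by the same computation. For type 2, flip a flag if V₁ > V₂, update u in place according to θ and the flag, and flip the flag again if V₁ > V₂. The update of θ is also done in place.

These are polynomial time computations on O(k)-bit numbers. So one pass uses at most k^γ gates and bits, where the integer γ does not depend on α or J. Put α = max(8, γ+1). Then the bits, registers and dummies fit into W to the left of the port. By Lemma 3, one pass takes k^O(1) operations.

A completed gate leaves every marker in place, and SHIFT preserves tidiness. Hence the run is safe. Every ΛM passes, the frames return to their starting places and the slots have undergone L_n once. □

### 2.3 Spacers, Rotors and Stars

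We now describe the descents that will drive the machine. There are three kinds of *item*. A *spacer* is a single point. A *rotor* is a center with p+1 or 2p adjacent leaves. A *star* is a center with p−1 adjacent leaves. Every rotor and star has a leaf in direction 1.

The *pattern* is a sequence of items that covers the tape, one point to each cell, with every center immediately before its leaves. It consists of:

- one rotor whose p+1 leaves start at cell D−2;
- for each j = 2, ..., J+1, a rotor whose 2p leaves cover frames jw−1 and jw;
- for each j = 3, ..., J, one star on each of the frames jw+1, ..., (j+1)w−3;
- a spacer on every remaining cell.

The pattern *at offset i* is this pattern moved i frames to the right, where 0 ≤ i ≤ w+1. At every offset all rotors stay on the tape, and every star covers a ring frame numbered above 3w.

A *step at offset i* rotates the values under the leaves of each rotor and star one place to the left. A *test step* is a step at offset w+β.

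Put Π = (p−1)(p+1)(2p). By the Chinese remainder theorem, each operation of the machine equals a run of ℓ ≤ Π identical steps:

| Operation | Step | ℓ mod (p−1) | ℓ mod (p+1) | ℓ mod 2p |
|---|---|---|---|---|
| ROTATE by ρ_i^(±1) | offset i | 0 | ±1 | 0 |
| TEST | test | 0 | ±1 | 0 |
| SHIFT_i | offset i | 0 | 0 | p |

A test step does not move cells D−2 and D−1, so β is constant during a run of test steps.

Expand the program of Lemma 4 into steps and write it out Π times. Append steps at offset 0 to bring the total to T = Π·2^t, with t = O(log k). The number of appended steps is a multiple of Π, so together they have no effect. We call this cyclic sequence of T steps the *schedule*.

### 2.4 The Clock

The *clock* is a rooted tree that stores the schedule. Put d = t+3 and

$$(b_1,\dots,b_d)=(p-1,\ p+1,\ 2p,\ 2,\dots,2).$$

The root is a *fork* of level 1. A fork of level i has b_i ordered children. Each child has one child of its own, which is a fork of level i+1 if i < d, and an *exit* if i = d. The *spine* is the path that takes the last child at every fork.

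There are T exits, one for each sequence of choices (a₁, ..., a_d). Assign the steps of the schedule to the exits in the cyclic order of Lemma 2, with each c_i equal to the last position.

Each exit carries a *tail*. For a step at offset i, the tail is a path of ip further points. For a test step, it is a path of D further points, with p leaves attached to the last one. The clock has k^O(1) points.

Let X₀ be the subcube on which the last four bits are 0.

**LEMMA 5.** *The clock can be embedded in X₀ as an induced subgraph so that A₁ scans the children of each fork in order, and the edges in direction 1 are exactly those from a fork on the spine to its first child.*

PROOF. For each level i and choice a, reserve two directions g(i,a) and g′(i,a). All of these are distinct and different from 1, and g(i,a) increases with a. Use g(i,a) to go from a fork to its child a, and g′(i,a) for the following edge. The exception is the first child of a fork on the spine, which is reached in direction 1.

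If v₁, ..., v_s is an induced path in a cube, then

$$v_100,\ \dots,\ v_s00,\ v_s01,\ v_s11,\ \dots,\ v_111$$

is an induced path in a cube with two more directions. So O(log k) new directions support an induced path with D edges. Let every tail follow an initial part of this path, and use p more directions for the leaves. In all we use 9p + O(log k) ≤ k−4 directions.

Along a branch of the tree, no direction is repeated outside the induced path. So a point is at distance at least 2 from each of its proper ancestors other than its parent.

Now let the branches to x and y separate at a fork of level i, with y taking the later choice a. Then x and y differ in direction g(i,a). If y lies beyond that child, they also differ in direction g′(i,a). If y is the child itself, they also differ in the direction by which the branch to x left the fork. In both cases their distance is at least 2. □

### 2.5 Walls

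Each descent must be confined to its own item. We arrange this by evaluating the surrounding points first and giving them bad values.

**DEFINITION 2.** A *layout* consists of pairwise nonadjacent points called *guards*, whose neighbors are called *walls*, together with disjoint copies of all items of the pattern and of the clock, embedded as in Lemma 5. These copies contain no guard or wall. If x is a point of the clock, a spacer or a rotor, or is the center of a star, then each neighbor of x is either a wall or is joined to x by an edge of its own copy.

Nothing is required of the neighbors of a star's leaves. This is what allows stars to fill almost the whole cube.

**LEMMA 6.** *Given a layout, there are a restart list, a function f and an integer m₀ with φ_{m₀}(f) ≥ n!. The integer m₀ is at most the number of points in the layout, including walls.*

PROOF. The restart list contains the guards, then the root of the clock, then the spacers and centers in the order of the pattern, and then all other points.

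We consider traces made of three segments.

1. The first segment has one position for each guard and wall, in the order obtained by scanning the guards one after another. The wall positions hold the largest values in the trace.
2. The second has blocks of lengths 1, b₁, 1, b₂, 1, ..., b_d, 1. Every value in one of these blocks exceeds all values in later blocks and in the third segment.
3. The third segment is the tape.

Let m₀ be the total length. Let τ₀ be such a trace, carrying the starting tape of Lemma 4, in which the least values of the fork blocks select the first step of the schedule. Let f be any function on which A₁ produces τ₀. We follow A₁ along a trace of this form.

*Guards.* Each guard is unevaluated when its turn comes. All of its neighbors are walls, so its descent ends after one scan. The blocks of the first segment are therefore always the same, and z keeps wall values in wall positions. Later descents within the trace never move to a wall.

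*The clock.* At each fork the descent evaluates the children and moves to the best one. It continues in this way to an exit. By Lemma 5, a fork block turns exactly when the fork is on the spine. By Lemma 2, each application of z moves on to the next step of the schedule.

The descent then enters the tail, whose points receive the values in tape cells 0, 1, and so on. The values in cells 0, ..., D−2 are decreasing. So a path of ip ≤ D points is evaluated completely. On a test tail, the descent moves to the last point of the path exactly when β = 1, and it then evaluates the p leaves. No block in a tail turns. Thus the tail uses ip cells, or (w+β)p cells, and the pattern begins at the offset that the schedule requires.

*Items.* A spacer evaluates one point. A rotor evaluates its center and then one turning block, whatever the values are, because its leaves have no unevaluated neighbors. A star does the same, provided that its frame begins with the least value in that frame.

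If this proviso holds for every star, the tape ends at the end of a block. Then z is defined, preserves the form of the trace, and performs one step of the schedule.

It remains to check the proviso. At the start of each operation, every ring frame numbered at least 3w begins with a marker and contains no other. Indeed, this holds on a tidy tape, the run is safe, and ROTATE and TEST have no net effect on these frames. During an operation the offset is constant, so each frame under a star keeps its first value and its set of values. The same applies to the appended steps.

Hence all iterates of τ₀ are defined, and they include every tape of Lemma 4. Lemma 1 completes the proof. □

It remains to find a layout. Let H be the set of points of the clock, the spacers and the rotors. We place them in X₀, starting with the clock. Each new spacer or rotor center is put at distance at least 3 from all points already placed, and rotor leaves use the first p+1 or 2p directions. This is possible whenever

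$$(k+1)^2|H| < N/16. \tag{1}$$

The subgraph induced by H then has only the intended edges.

**LEMMA 7.** *For every H ⊆ X₀ there is a set Z of at most k|H| pairwise nonadjacent points, none in or adjacent to H, such that every point outside H that is adjacent to H is also adjacent to Z.*

PROOF. Write points as (x, y), where y consists of the last four bits. Put the following points into Z.

| | x has even weight | x has odd weight |
|---|---|---|
| (x,0000) is outside H and adjacent to H | (x,1000) | (x,0100) |
| (x,0000) is in H | (x,1100), (x,0011) | (x,1010), (x,0101) |

The first row covers the neighbors of H inside X₀, and the second covers those outside X₀. The only neighbor in X₀ of a point in the first row is outside H. Points in the second row have no neighbor in X₀.

Two points of Z with the same x are at distance 4. Two adjacent points with different x would have opposite parities of x and the same y, which the table excludes. Finally, |Z| ≤ (k−4)|H| + 2|H|. □

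Let U consist of H, Z and the neighbors of Z. Then |U| ≤ (k+1)²|H|.

**LEMMA 8.** *More guards can be added to Z so that at least N/2^r − N/4^r − (k+1)³|U| stars can be placed as Definition 2 requires.*

PROOF. Let E be the vector space of dimension r over the field with two elements, and let e_j be the unit vector of X in direction j. The space E has p+1 nonzero elements. Split the directions p, ..., k into two groups, each of size at least 2^r.

Define a linear map h: X → E as follows. It sends e₁, ..., e_{p−1} to distinct nonzero elements. It sends every e_j in the first group to one of the two remaining nonzero elements, and every e_j in the second group to the other. Define a second linear map h′: X → E so that, within each group, h′(e_j) takes every value in E.

Let C = ker h and C′ = C ∩ ker h′. No two points of C are adjacent, and |C| = N/2^r. The sums e_i + e_j within one group lie in C, so h′ maps C onto E. Hence |C′| = N/4^r.

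Add as guards the points of C′ at distance at least 2 from U. The guards remain pairwise nonadjacent, and H contains no guard or wall. As star centers, take the points of C outside C′ at distance at least 4 from U. Their number is at least as stated. Their leaves lie in directions 1, ..., p−1.

A leaf lies outside C and U, and its center is its only neighbor in C. So the stars are disjoint, they avoid H, and they contain no guard or wall.

Let x be a neighbor of a center in a direction j ≥ p. Choose i in the same group as j with h′(e_i) = h′(x). Then x + e_i lies in C′. It is within distance 2 of the center, and so is at distance at least 2 from U. It is therefore a guard, and x is a wall. □

**PROOF OF THEOREM 2(a).** Put K = N/2^r − 2N/4^r and J = ⌊K/w⌋. Each rotor with 2p leaves, together with the p−1 spacers before it, has 3p points. The rest of H has k^O(1) points. Hence

$$|H| \le 3pJ + k^{O(1)} \le 4N/k^8,$$

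and (1) holds. Also (k+1)³|U| = O(N/k³), which is less than N/4^r. So Lemma 8 supplies at least K stars. The pattern needs fewer than Jw ≤ K, and we have a layout.

Finally,

$$n \ge (2^r-3)(K-w) = N - O(N/k).$$

By Lemma 6,

$$\varphi_N(f)\ \ge\ n!\ \ge\ N!/N^{N-n}\ =\ N!/2^{O(N)}. \qquad\square$$

### 2.6 Search Limited to m Steps

For a small budget we cannot afford guards throughout the cube, so we do without stars.

**PROOF OF THEOREM 2(b).** Replace each star of the pattern by p spacers. Stars have no net effect in any operation, so Lemma 6 still holds.

Put J = ⌈2m/(k³D)⌉. If c is large enough and k^c ≤ m ≤ N, then J ≥ 3 and

$$n \ge JD/2 \ge m/k^3,\qquad |H| \le JD + k^{O(1)} \le 3m/k^3.$$

So (k+1)²|H| < m/16, and (1) holds. Lemma 7 gives a layout whose set of points is U, and |U| < m. By Lemma 6, φ_m(f) ≥ φ_{m₀}(f) ≥ n!. □

## 3. DISCUSSION AND CONCLUSIONS

Rotating a scan order looks like the change from Binary to Gray code, and during a single descent on bit strings it behaves in the same way. One fixed permutation of the search space converts one algorithm into the other, and k functions suffice. A shared restart list can destroy this symmetry. Every individual comparison of traces still consists of cycles of length at most k, which is the observation behind the k! bound. But the cycles change from one function to the next, so their lengths do not bound the orbit.

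The result also bears on compressibility. Lemma 4 of [14] shows that, under benign interaction, a compressible function has a compressible partner. The list and the function in Theorem 2(a) can be computed from k, so they have descriptions of O(log k) bits. By counting, at least half of the members of any N-focused set containing that function need (1 − O(1/k)) log₂ N! bits. Weighting the functions does not help. A distribution under which A₁ and A₂ have the same distribution of complete traces is constant on each orbit, so it gives this function probability at most 2^O(N)/N!.

Theorem 2 is an asymptotic, worst-case statement, and its restart list is carefully chosen. It concerns equality of traces, which means equality under all performance measures, as in [14]. It gives no lower bound for a single measure such as the best value found, on which the two algorithms agree after every scan. We do not know the size of the orbit for a random restart list, or whether the factor 2^O(N) can be reduced.
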